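# Admittance Control of an Uncertain Robot Manipulator without a Force Sensor: Smoothness Thresholds and Optimal Error Rates

Claude

*Autonomous unpublished manuscript*

## Summary

A force observer measures the sum of the human force and the error of the robot model. This paper determines when the two can be separated, and how accurately. The robot is rigid and fully actuated, and it starts in a known bounded set. Its inertia matrix and its memoryless friction law are unknown functions with known bounds. The human force is bounded and has Hölder smoothness $s$. The controller sees only positions, with sampling period $\Delta$ and noise of size $\epsilon$. Its torque has a fixed, sufficiently large bound and a slew rate of at most $R$. Let $\ell=\max\{\epsilon^{1/(s+2)},\Delta,1/R\}$ be small.

Firstly, suppose that gravity is known and that the friction of each joint depends only on its own velocity, with a symmetric Coulomb jump. For $0<s\le2$, the least worst-case error with which a deterministic controller renders a nonsingular admittance after a prescribed time is of order $\ell^{\max(s-1,0)}$. Secondly, suppose that gravity is unknown and that friction may also depend on position. If the force is zero when the admittance is engaged and the horizon is finite, the optimal order is $\ell^{\max(s-2,0)}$ for $0<s\le3$. Both rates are attained by an explicit sampled sliding mode controller with short probing pulses, which needs no contact-free calibration period.

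## 1 Introduction

Physical human-robot collaboration requires a robot to yield to the forces of its partner. Admittance control achieves this by feeding the human force to a virtual mass-spring-damper and making the robot track the result [1,2]. Sun et al. [3] combine this scheme with a fixed-time version of integral sliding mode control [4], so that tracking is insensitive to bounded uncertainty. Their scheme takes the human force as an input, and they name a fixed-time force observer as the next step.

Their model also shows the obstacle to that step. Friction and the human force enter the dynamics through a single lumped term. A sliding mode controller can reject this term and an observer can reconstruct it, but the admittance must be driven by only one of its two parts. When both parts are unknown, it is not clear that any controller can tell them apart.

Force estimation without a force sensor has a large literature. The standard tool is the momentum observer of De Luca and Mattone [5,6]. In the work of Garofalo et al. [7], a sliding mode version converges in finite time when the model is exact. In such observers the model error appears directly in the estimate, so recent systems learn or identify the inverse dynamics beforehand [8,9]. The closest earlier work is that of Stolt et al. [10], where a dithering torque reduces the friction uncertainty of slowly moving joints. We are not aware of an earlier guarantee of vanishing error when the force, the inertia matrix and the friction law are all unknown functions, or of a matching bound on what all controllers can achieve.

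The method below draws on three known ideas. In the work of Combes et al. [11], a fast injected signal creates additional measurements. In the work of Ornik et al. [12], short input variations reveal the local dynamics of an unknown system. In partially linear regression, differencing removes a smooth nuisance term [13].

Motivated by these results, this paper finds the best possible order of accuracy of sensorless admittance control. The setting is a rigid robot with bounded initial state, memoryless friction, and a fixed, sufficiently large torque bound. Errors are worst-case, controllers are deterministic, and the quantity $\ell$ defined in the Summary is small. The contributions are as follows:

1. Compared to model-based observers [5-9], the proposed observer uses no model of inertia, Coriolis forces or friction. Suppose that gravity is known and that joint friction depends only on joint velocity, with a symmetric Coulomb jump. For $1<s\le2$, the force and tracking errors are then $O(\ell^{s-1})$ at all times after a prescribed time.
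2. Compared to dithering [10], the probing separates an unknown friction curve from the force throughout the operating speed range. For $2<s\le3$ it also separates unknown gravity and position-dependent friction, with error $O(\ell^{s-2})$. This second result needs a finite horizon and zero force at engagement.
3. No controller improves either order. For $s\le1$ in the first setting, and for $s\le2$ in the second, the error stays above a positive constant however good the position sensor is.

The remainder has four parts. Section 2 states the problem and three lemmas. Section 3 develops the controller and proves the upper and lower bounds. Section 4 interprets them on examples, and Section 5 concludes.

## 2 Problem formulation and preliminaries

### 2.1 Problem Formulation

Consider a manipulator with $n$ joints,

$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(q,\dot q)=u+\tau_e, \tag{1}$$

where $u$ is the control torque and $\tau_e$ is the human force in joint coordinates. The matrix $C$ is built from the Christoffel symbols of $M$, so that

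$$\dot M=C+C^T,\qquad \frac{\partial}{\partial v}\big[C(q,v)v\big]=2C(q,v). \tag{2}$$

***Assumption 1***: There are known positive constants $m_1,m_2,b$ such that $M$ is symmetric and

$$m_1I\le M\le m_2I,\quad |G|\le b,\quad |F|\le b(1+|\dot q|),\quad |q(0)|\le b,\quad |\dot q(0)|\le b.$$

The partial derivatives of $M$ and $G$ of orders one to four are bounded by $b$. The same holds for $F$ wherever no joint velocity is zero. When some joint velocity is zero, $F$ may be any measurable signal that obeys its bound.

This allows Coulomb, viscous and Stribeck friction, as well as sticking. A solution has absolutely continuous $\dot q$ and satisfies (1) almost everywhere.

Write $s=j+\alpha$, with $j\ge0$ an integer and $0<\alpha\le1$. Let $\|x\|_s$ be the sum of the supremum norms of $x,\dots,x^{(j)}$ and the $\alpha$-Hölder constant of $x^{(j)}$. Thus $s=1$ bounds the first derivative, and $s=2$ also bounds the second.

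***Assumption 2***: The force satisfies $|\tau_e|\le\rho$ and $\|\tau_e\|_s\le L$ on $[0,\infty)$, where $\rho,L>0$.

The admittance is engaged at a prescribed time $T>0$. The reference trajectory is

$$q_r=\Lambda(t,\xi),\qquad M_d\ddot\xi+B_d\dot\xi+K_d\xi=W(q)\tau_e,\qquad \xi(T)=\dot\xi(T)=0, \tag{3}$$

where $M_d,B_d,K_d$ are positive diagonal matrices and the maps $\Lambda,W$ are known. Let $\mathcal B$ be a closed ball that contains every response $\xi$ to a right-hand side bounded by $\rho\sup\|W\|$.

***Assumption 3***: The matrix $W$ is bounded and Lipschitz. The map $\Lambda$ and its first two derivatives are continuous and bounded on $[0,\infty)\times\mathcal B$. For some $\lambda_0>0$,

$$|\Lambda(t,\xi_1)-\Lambda(t,\xi_2)|\ge\lambda_0|\xi_1-\xi_2|,$$

and $|W(q)z|\ge\lambda_0|z|$ for all $z$ and all $q$ in the range of $\Lambda$.

A joint space admittance has $\Lambda=q_d(t)+\xi$ and $W=I$. For the Cartesian admittance of [3], $\Lambda$ is the inverse kinematics of $x_d(t)+\xi$, and $W=J^{-T}$ near the range of $\Lambda$. Assumption 3 then keeps the references away from singularities.

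We study two levels of prior knowledge, indexed by $r$. The inertia matrix and the friction law are unknown in both.

- **Case $r=1$.** The function $G$ is known. Each $F_i$ depends only on $\dot q_i$, and $F_i(0+)=-F_i(0-)$. The horizon is $T_f=\infty$.
- **Case $r=2$.** Nothing is known about the robot beyond Assumption 1. The force satisfies $\tau_e(T)=0$, and the horizon $T_f>T$ is finite.

Some normalization is unavoidable, since a constant can be moved from $G$ or $F$ into $\tau_e$. The known gravity and symmetric jump fix this constant in Case 1, and $\tau_e(T)=0$ fixes it in Case 2.

The controller receives readings $y(t)$ with $|y(t)-q(t)|\le\epsilon$ at the multiples of $\Delta>0$. A *controller* is any deterministic causal map from these readings to a measurable torque with $|u|\le U$ and Lipschitz constant at most $R$. The values $\epsilon=0$ and $R=\infty$ are allowed. Define

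$$\ell=\max\{\epsilon^{1/(s+2)},\ \Delta,\ 1/R\}. \tag{4}$$

The *rendering error* $E$ of a controller is the supremum of $|q(t)-q_r(t)|$ over $T\le t<T_f$ and over all admissible robots, initial states, forces, noises and solutions. The objective is to determine $E_r^*$, the infimum of $E$ over all controllers in Case $r$.

We write $x_+=\max(x,0)$. Constants in $O(\cdot)$ may depend on the data of Assumptions 1 to 3 and on $n,T,T_f,U$. They never depend on the particular robot, force or noise, on time, on $\epsilon,\Delta,R$, or on the step $h$ used below.

### 2.2 Preliminaries

***Lemma 1***: Let $1<s\le3$ and $0<h\le1$. Suppose that $\|\ddot x\|_s=O(1)$ on an interval of length at most $6h$. Let $p$ be the polynomial of degree at most four through five readings of $x$ in this interval, spaced $h$ apart, with errors at most $h^{s+2}$. Then, on the whole interval,

$$p^{(j)}-x^{(j)}=O(h^{s+2-j}),\qquad 0\le j\le3 .$$

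***Proof***. A Taylor polynomial of $x$ of degree $\lceil s\rceil+1\le4$ has this accuracy. Its difference from $p$ has degree at most four and is $O(h^{s+2})$ at the five nodes. Lagrange's formula bounds the derivatives of this difference. ∎

***Lemma 2***: Let $r\in\{1,2\}$, $0<s\le r+1$ and $0<h\le1$. Suppose that $\|\phi\|_r=O(1)$ on $[0,\infty)$. Then there is a function $\eta$ such that $\eta$ and $\dot\eta$ vanish at every multiple of $h$, and

$$\eta^{(j)}=O(h^{r+2-j})\quad(0\le j\le r+2),\qquad \|\phi-\ddot\eta\|_s=O(h^{-(s-r)_+}). \tag{5}$$

If $\phi^{(r)}$ has Lipschitz constant $O(1/h)$, one can take $\eta=0$.

***Proof***. Suppose that a function has derivatives $O(1)$ up to order $r$ and that its $r$-th derivative has Lipschitz constant $O(1/h)$. Its norm $\|\cdot\|_s$ is then $O(h^{-(s-r)_+})$, because $\min(1,x)\le x^\alpha$ for $0<\alpha\le1$. This proves the last statement.

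In general, let $\ddot Z=\phi$, and let $Z_k$ be the Taylor polynomial of $Z$ of degree $r+1$ at $kh$. Fix a smooth function $\chi$ that is $0$ near $0$ and $1$ near $1$. On $[kh,(k+1)h]$ define

$$\tilde Z=Z_k+\chi(t/h-k)(Z_{k+1}-Z_k),\qquad \eta=Z-\tilde Z.$$

The function $\tilde Z$ is smooth and equals $Z_k$ near $kh$, so $\eta$ and $\dot\eta$ vanish at $kh$. For $j\le r+2$, the $j$-th derivatives of $Z-Z_k$ and $Z_{k+1}-Z_k$ are $O(h^{r+2-j})$ on this interval. The Leibniz rule gives the bounds on $\eta$, and it also gives $\tilde Z^{(r+3)}=O(1/h)$. Hence $\phi-\ddot\eta=\tilde Z^{(2)}$ satisfies the conditions of the first paragraph. ∎

***Lemma 3***: Suppose that $M_d\ddot\zeta+B_d\dot\zeta+K_d\zeta=p+p_1$ on a compact interval $I$. Let $\max_I|p|\ge c_1>0$, and let $p$ have Lipschitz constant at most $c_2$. Then

$$\sup_I|\zeta|+\sup_I|p_1|\ge c_3,$$

where $c_3>0$ depends only on $c_1,c_2,|I|,M_d,B_d,K_d$.

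***Proof***. There is a unit vector $z$ such that $z^Tp\ge c_1/2$ on a subinterval of length $\min\{|I|/2,c_1/(2c_2)\}$. Multiply the equation by $z^T$ and by a smooth nonnegative bump of unit integral supported there. Integration by parts moves all derivatives onto the bump and gives the claim. ∎

## 3 Control design and accuracy analysis

The controller works in steps of length $h$, a multiple of $\Delta$. On a step $[t_0,t_0+h]$ it applies a triangular pulse

$$u(t)=\bar u\,\beta\Big(\frac{t-t_0}{h}\Big),\qquad \beta(x)=2-|4x-2|,\qquad |\bar u|\le a. \tag{6}$$

The function $\beta$ has unit integral over $[0,1]$ and vanishes at both ends. Thus $|u|\le2a$, and $u$ has Lipschitz constant at most $4a/h$. A step with $\bar u=0$ is called *coasting*.

### 3.1 Shaping of the Commanded Trajectory

Let $\hat\tau$ be a force estimate with $|\hat\tau|\le\rho$, to be designed in Section 3.4. Put $\hat\xi=0$ up to time $T$, and then let

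$$M_d\ddot{\hat\xi}+B_d\dot{\hat\xi}+K_d\hat\xi=W(y)\hat\tau,\qquad \hat\xi(T)=\dot{\hat\xi}(T)=0, \tag{7}$$

where $y$ is the latest reading.

Let $t_1$ be the largest multiple of $h$ not exceeding $T/2$. Fix a smooth function $\theta$ that is $0$ for $t\le2T/3$ and $1$ for $t\ge T$. For $t\ge t_1$, the commanded trajectory is

$$q_c(t)=(1-\theta(t))\,y(t_1)+\theta(t)\,\Lambda(t,\hat\xi(t)). \tag{8}$$

The robot will be almost at rest at $t_1$. As in integral sliding mode control, tracking therefore starts without a reaching phase.

Put $V_1=1+(b+1)\sqrt{m_2/m_1}$. Since (7) is stable and has a bounded input, there is a constant $V_2$, independent of $a$ and $h$, such that

$$|\dot q_c|\le V_2,\quad |\ddot q_c|\le V_2\qquad\text{whenever } |y(t_1)|\le b+TV_1+1. \tag{9}$$

### 3.2 Design of the Sliding Mode Controller

The design constants are chosen in the following order. Let $V=\max\{V_1,V_2+1\}$. Let $\rho_1$ bound $|\tau_e-G-F-C(q,\dot q)\nu|$ for all admissible robots when $|\tau_e|\le\rho$ and $|\dot q|,|\nu|\le V$. Choose $a\ge1$ so that

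$$\lambda:=\frac{a}{2\sqrt{m_2}}-\frac{\rho_1}{\sqrt{m_1}}\ \ge\ \sqrt{m_2}\,\max\Big\{\frac{3(b+1)}{T},\ 3V+1\Big\}. \tag{10}$$

Then put

$$A=1+\frac{2a+\rho_1}{m_1},\qquad \kappa=9A\sqrt{\frac{m_2}{m_1}},\qquad P=\kappa+20nA+1,\qquad N=\lceil 6nP+60nV\rceil .$$

None of these constants depends on $h$, $s$ or $L$. By (1), $|\ddot q|\le A$ as long as $|\dot q|\le V$.

A *steering step* toward a constant velocity $\nu$, starting at $t_0$, uses

$$\hat\sigma=\frac{y(t_0)-y(t_0-h)}{h}-\nu,\qquad \bar u=-a\frac{\hat\sigma}{|\hat\sigma|}, \tag{11}$$

with $\bar u=0$ if $\hat\sigma=0$.

The controller coasts on $[0,h]$ and steers toward $\nu=0$ until $t_1$. It then repeats a cycle of length $H=(N+20n)h$. Cycle $k\ge1$ starts at $t_k=t_1+(k-1)H$ with the computation of

$$\bar\nu^k=\dot q_c(t_k)-\big(y(t_k)-q_c(t_k)\big),\qquad
\nu_i^k=\begin{cases}\bar\nu_i^k,&|\bar\nu_i^k|>Ph,\\ (-1)^kPh,&|\bar\nu_i^k|\le Ph.\end{cases} \tag{12}$$

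The cycle consists of $N$ steering steps toward $\nu^k$, followed by a *probing phase* of $20n$ steps. The second alternative in (12) keeps every joint away from the friction discontinuity during probing.

***Theorem 1***. Let Assumptions 1 and 3 hold, with $|\tau_e|\le\rho$ and $|\hat\tau|\le\rho$. Let $h$ be sufficiently small and $\epsilon\le h^3$. For any probing pulses of the form (6):

(a) $|\dot q|\le V$ and $|\ddot q|\le A$ throughout the motion.

(b) $|q-q_c|+|\dot q-\dot q_c|=O(h)$ for $t\ge t_1$.

(c) In the probing phase of cycle $k$, $|\dot q-\nu^k|\le(P-1)h$. Hence each $\dot q_i$ has the sign of $\nu_i^k$, and $|\dot q_i|\ge h$.

(d) $\nu_i^1=-Ph$ and $\nu_i^2=Ph$ for every $i$.

***Proof***. i. Consider one steering step with $|\nu|\le V$, and suppose that $|\dot q|\le V$ on this step and the preceding one. Let $\sigma=\dot q-\nu$. Throughout the step,

$$|\sigma-\hat\sigma|\le\tfrac32Ah+2\epsilon/h\le2Ah.$$

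We use the standard energy function $S=(\sigma^TM\sigma)^{1/2}$. By (1) and (2),

$$S\dot S=\sigma^T(u+\tau_e-G-F-C\nu).$$

If $|\sigma|\ge8Ah$ throughout the step, then $\sigma^T\hat\sigma/|\hat\sigma|\ge|\sigma|-4Ah\ge|\sigma|/2$. It follows that

$$\dot S\le-\frac{a\beta}{2\sqrt{m_2}}+\frac{\rho_1}{\sqrt{m_1}},$$

so $S$ falls by at least $\lambda h$. Otherwise $|\sigma|\le9Ah$ at the end of the step. After $j$ steering steps from an initial value $S_0$, we therefore have

$$S\le\max\{S_0-j\lambda h,\ 9A\sqrt{m_2}\,h\}. \tag{13}$$

In particular, $|\sigma|\le\kappa h$ once $j\lambda h\ge S_0$.

ii. For small $h$, $|\dot q(h)|\le b+1$. By (13) and induction on the steps, $|\dot q|\le V_1-1$ at the end of each step up to $t_1$. The speed changes by at most $Ah<1$ within a step, so $|\dot q|\le V_1$ on $[0,t_1]$, and (9) applies. Since $t_1-h\ge T/3$, (10) and (13) give $|\dot q(t_1)|\le\kappa h$.

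iii. We prove (a) to (c) by induction on the cycles, together with

$$|\dot q(t_k)-\nu^k|\le(3V+1)Nh. \tag{14}$$

For $k=1$, (14) holds because $\bar\nu^1=0$ and $\kappa+\sqrt nP\le N$.

At $t_k$, both $|\dot q|$ and $|\nu^k|$ are at most $V_2+O(h)$. Since $V\ge V_2+1$ and $H=O(h)$, (a) holds throughout cycle $k$. By (10), (13) and (14), steering ends with $|\dot q-\nu^k|\le\kappa h$. Probing changes the velocity by at most $20nAh$, which gives (c).

Next, (9) and (12) give

$$|\nu^k-\bar\nu^k|\le2\sqrt nPh,\qquad |\bar\nu^{k+1}-\bar\nu^k|\le3VH+h.$$

Consequently

$$|\dot q(t_{k+1})-\nu^{k+1}|\le(P+4\sqrt nP+1)h+3V(N+20n)h\le(3V+1)Nh,$$

which is (14) for the next cycle.

Let $e=q-q_c$. By (14) and (a), $\dot q=\bar\nu^k+O(h)$ throughout the cycle. Substituting (12) gives $\dot e=-e+O(h)$, with a constant that depends only on $n,A,V,P,N$. Since $|e(t_1)|\le\epsilon$, this proves (b) up to $t_{k+1}$ with a constant independent of $k$. The induction is complete.

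iv. For small $h$, $q_c$ is constant during the first two cycles, so $\dot q=O(h)$ there. Thus $\bar\nu^2=y(t_1)-y(t_2)=O(h^2)$. Together with $\bar\nu^1=0$, this gives (d). ∎

### 3.3 Design of the Probing Pulses

In this subsection and the next, let $r<s\le r+1$ and $\epsilon\le h^{s+2}$, with $h$ small. Put

$$\gamma=h^{s-r}\ge h .$$

The probing phase contains two experiments for each joint $j$. An experiment has four coasting steps, two active steps and four more coasting steps. With $\mathbf e_j$ the $j$-th unit vector, the active values of $\bar u$ are

- $(a\mathbf e_j,\ 0)$ in a *single* experiment, and
- $(a\mathbf e_j,\ -a\mathbf e_j)$ in a *double* experiment.

The first mainly shifts the velocity, and the second mainly shifts the position.

Let $p^-$ and $p^+$ be the polynomials of degree at most four through the five readings of the first and second coasting intervals. Let $t_e$ be the end of the active steps. The controller records

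$$(p^+-p^-)^{(l)}(t_e),\qquad l=0,1,2. \tag{15}$$

These vectors form the $j$-th columns of matrices $X_l$ for the single experiments and $Y_l$ for the double experiments.

Write (1) as

$$\ddot q=g(t,q,\dot q)+M^{-1}(q)u,\qquad g(t,q,v)=M^{-1}(q)\big[\tau_e(t)-C(q,v)v-G(q)-F(q,v)\big]. \tag{16}$$

Let $t_*$ be the midpoint of the first coasting interval of the probing phase. Denote by $g_q,g_v$ the Jacobians of $g$ at $(t_*,q(t_*),\dot q(t_*))$. Denote by $\Xi,\dot\Xi$ the value and time derivative of $M^{-1}(q(t))$ at $t_*$. Their estimates are

$$\hat M=ahX_1^{-1},\qquad \hat g_v=X_2X_1^{-1},\qquad \hat\Xi_1=\frac{\hat g_vY_0-Y_1}{ah^2},\qquad \hat g_q=(Y_2-\hat g_vY_1)Y_0^{-1}. \tag{17}$$

Finally, let $\hat q_l$ be the $l$-th derivative at $t_*$ of the polynomial $p^-$ of the first experiment. If an inverse in (17) does not exist, all estimates of that cycle are set to zero.

***Lemma 4***: Under Assumptions 1 to 3 and for small $h$, the inverses in (17) exist, and

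$$\hat M=M(q(t_*))+O(h),\qquad \hat g_v=g_v+O(\gamma),\qquad \hat\Xi_1=\dot\Xi+O(\gamma),$$

$$\hat q_l=q^{(l)}(t_*)+O(h^{s+2-l}),\qquad 0\le l\le3.$$

In Case 2, also $\hat g_q=g_q+O(\gamma)$.

***Proof***. Fix an experiment. Let $q^-$ agree with $q$ until the active steps begin, and let it then continue with zero torque up to $t_e$, under the same function $\tau_e(t)$. Theorem 1 allows arbitrary probing pulses, so (a) and (c) hold for $q^-$ too. Both velocities therefore stay in one open orthant and in the ball of radius $V$. On this convex set, $g$ is affine in $\tau_e$, with coefficients whose derivatives up to order three are bounded.

Every coasting solution in this set satisfies

$$q^{(3)}=M^{-1}(q)\dot\tau_e+\frac{\partial g}{\partial q}\dot q+\frac{\partial g}{\partial v}\ddot q. \tag{18}$$

This identity, differentiated once more if $s>2$, gives $\|\ddot q\|_s=O(1)$ on coasting intervals. Lemma 1 then proves the claim about $\hat q_l$. With $z=q-q^-$, it also shows that (15) equals $z^{(l)}(t_e)+O(h^{s+2-l})$.

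The function $z$ starts with zero value and velocity and has bounded acceleration, so $\dot z=O(h)$ and $z=O(h^2)$. The Jacobians of $g$ vary by $O(h)$ over the probing phase, since $\tau_e$ is Lipschitz. The mean value theorem gives

$$\ddot z=\big[\Xi+(t-t_*)\dot\Xi+O(h^2)\big]u+g_v\dot z+g_qz+O(h)(|z|+|\dot z|). \tag{19}$$

In a single experiment, $\int u\,dt=ah\mathbf e_j$ and $u(t_e)=0$. Hence, at $t_e$,

$$\dot z=ah\,\Xi\mathbf e_j+O(h^2),\qquad \ddot z=g_v\dot z+O(h^2).$$

In a double experiment, $\int u\,dt=0$ and $\int tu\,dt=-ah^2\mathbf e_j$. Integrating (19) twice and once gives, at $t_e$,

$$z=ah^2\Xi\mathbf e_j+O(h^3),\qquad \dot z=-ah^2\dot\Xi\mathbf e_j+g_vz+O(h^3).$$

Both are $O(h^2)$, so (19) also gives $\ddot z=g_v\dot z+g_qz+O(h^3)$ at $t_e$.

Adding the fitting errors, we obtain

$$\begin{aligned}
X_1&=ah\,\Xi+O(h^2), & X_2&=g_vX_1+O(h^2+h^s),\\
Y_0&=ah^2\Xi+O(h^3), & Y_1&=-ah^2\dot\Xi+g_vY_0+O(h^3+h^{s+1}),\\
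&& Y_2&=g_vY_1+g_qY_0+O(h^3+h^s).
\end{aligned}$$

Thus $X_1^{-1}=O(h^{-1})$, $Y_0^{-1}=O(h^{-2})$ and $Y_1=O(h^2)$. Substitution in (17) gives the error $O(h)$ for $\hat M$, the error $O(h+h^{s-1})$ for $\hat g_v$ and $\hat\Xi_1$, and the error $O(h+h^{s-2})$ for $\hat g_q$. ∎

### 3.4 Design of the Force Observer

**Case 1.** By (2) and (16), at time $t_*$,

$$-Mg_v=2C+\operatorname{diag}\big(F_i'(\dot q_i)\big),\qquad 2C_{ii}=\dot M_{ii}=-(M\dot\Xi M)_{ii}.$$

The second identity separates the slope of the friction curve from the Coriolis matrix. In cycle $k$, define

$$\hat D=-\hat M\hat g_v,\qquad d_i^k=\hat D_{ii}+(\hat M\hat\Xi_1\hat M)_{ii},\qquad v^k=\hat q_1,$$

$$\psi^k=\hat M\hat q_2+\tfrac12\big(\hat D-\operatorname{diag}(d^k)\big)\hat q_1+G(\hat q_0).$$

Since $u(t_*)=0$, Lemma 4 and (1) give

$$d_i^k=F_i'(\dot q_i(t_*))+O(\gamma),\qquad \psi^k=\tau_e(t_*)-F(\dot q(t_*))+O(\gamma). \tag{20}$$

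The friction curve is rebuilt from its slopes and its jump. For $w\ne0$ between $0$ and $v_i^k$, let $j_i(w)\le k$ be the first cycle $j$ with $v_i^j/w\ge1$. For $k\ge2$, put

$$\hat\tau_i^k=\psi_i^k+\frac{\psi_i^1-\psi_i^2}{2}\operatorname{sign}(v_i^k)+\int_0^{v_i^k}d_i^{\,j_i(w)}\,dw. \tag{21}$$

For $t\ge T$, the estimate $\hat\tau(t)$ is the value (21) of the last completed cycle, projected onto the ball of radius $\rho$.

**Case 2.** The human force is the only term of $g$ that depends explicitly on time. Its derivative can therefore be read from (18). In cycle $k$, define

$$\omega^k=\hat M\big(\hat q_3-\hat g_q\hat q_1-\hat g_v\hat q_2\big). \tag{22}$$

Let $\omega(t)$ be the value of the last completed cycle. The estimate $\hat\tau(t)$ is the projection of $\int_T^t\omega$ onto the ball of radius $\rho$.

***Theorem 2***. Let Assumptions 1 to 3 hold in Case $r$, with $r<s\le r+1$ and $U\ge2a$. Let $h$ be the smallest multiple of $\Delta$ with $h\ge4a\ell$. For sufficiently small $\ell$, the proposed controller respects the torque and slew rate limits, and every solution satisfies

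$$|\hat\tau-\tau_e|+|q-q_r|+|\dot q-\dot q_r|=O(\ell^{s-r}),\qquad T\le t<T_f. \tag{23}$$

***Proof***. The choice of $h$ gives $h\le(4a+1)\ell$, $4a/h\le R$ and $\epsilon\le h^{s+2}\le h^3$. Hence the limits are respected, and Theorem 1 and Lemma 4 apply. For small $h$, at least two cycles are complete at time $T$.

i. Consider Case 1. By Theorem 1(c,d), the probing velocities are $O(h)$ in the first two cycles, negative in the first and positive in the second. The force changes by $O(h)$ between these cycles. By (20) and the symmetry of the jump,

$$\tfrac12(\psi_i^1-\psi_i^2)=F_i(0+)+O(\gamma).$$

In every cycle, $v_i^k$ has the sign of $\dot q_i(t_*)$, because $|\dot q_i(t_*)|\ge h$ and the estimation error is $O(h^{s+1})$. Moreover, $v_i^1=O(h)$ and $v_i^{k+1}-v_i^k=O(h)$.

By the definition of $j_i(w)$, the velocity of joint $i$ in that cycle therefore has the sign of $w$ and lies within $O(h)$ of $w$. Since $F_i'$ is Lipschitz on each half-line,

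$$d_i^{\,j_i(w)}=F_i'(w)+O(\gamma).$$

The integral in (21) is over an interval of length at most $V+1$, whatever the value of $k$. Thus the last two terms of (21) sum to $F_i(\dot q_i(t_*))+O(\gamma)$, and (20) gives $\hat\tau^k=\tau_e(t_*)+O(\gamma)$ uniformly in $k$. Holding this value for one cycle adds an error $O(h)$.

ii. Consider Case 2. By (18) and Lemma 4, $\omega^k=\dot\tau_e(t_*)+O(\gamma)$. Since $s>2$, $\dot\tau_e$ is Lipschitz, so $\omega=\dot\tau_e+O(\gamma)$. Integrating from $\tau_e(T)=0$ over the finite horizon gives an error $O(\gamma)$.

iii. Projection onto the ball does not increase the error, so $\hat\tau-\tau_e=O(\gamma)$ in both cases. The right-hand sides of (3) and (7) then differ by $O(\gamma)$. The two filters are stable and have the same initial state, so $\hat\xi-\xi$ and its derivative are $O(\gamma)$. For $t\ge T$ we have $q_c=\Lambda(t,\hat\xi)$. Assumption 3 and Theorem 1(b) now give (23). ∎

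A real human force responds to the motion of the robot. The next result shows that an elastic contact supplies the required smoothness.

***Corollary 1***. Let Assumptions 1 and 3 hold in Case 1, with $U\ge2a$. Let $\tau_e=\Phi(t,q)$, where $|\Phi|\le\rho$ and the unknown function $\Phi$ has bounded first and second derivatives. For small $\ell$, the controller designed for $s=2$ makes the errors in (23) of order $O(\epsilon^{1/4}+\Delta+1/R)$.

***Proof***. Theorem 1 uses only the bound $|\tau_e|\le\rho$. It gives $|\dot q|\le V$ and $|\ddot q|\le A$, so $\|\tau_e\|_2$ is bounded independently of $h$. The controller does not depend on $L$, so Theorem 2 applies. ∎

### 3.5 Limits of Every Controller

The lower bound uses the two-point argument of optimal recovery [14]. We construct two robots, acted on by different forces, that return the same readings.

***Theorem 3***. Consider Case $r$ under Assumptions 1 to 3, with $0<s\le r+1$ and any fixed $U>0$. There are constants $c_-,E_0,\ell_0>0$ such that, for $\ell\le\ell_0$, every controller has

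$$E\ge c_-\ell^{(s-r)_+}. \tag{24}$$

If $E\le E_0$, the same lower bound holds for the worst-case error on $[T,T_f)$ of every force estimate computed from the readings.

***Proof***. We may assume $E\le E_0\le1$, since otherwise (24) holds with $c_-\le E_0$. Fix a compact interval $I\subset[T,T_f)$ that starts at $T$ and has positive length. Put

$$\delta=\delta_0\ell^{(s-r)_+},$$

where $\delta_0$ is a small constant. All constants below are independent of $\delta_0$ and of the controller. The letter $c$ denotes a positive constant that may change from line to line.

i. *The first robot.* Let $M=m_1I$ and $q(0)=\dot q(0)=0$, and let the readings be exact.

- In Case 1, take the given $G$ and $F=\delta\dot q$. Put $\phi=\dot q$.
- In Case 2, take $F=0$ and $G=\delta\arctan q$, componentwise. Put $\phi=\chi_0\arctan q$, where $\chi_0(t)$ is a fixed smooth cutoff equal to $1$ up to $T_f$ and to $0$ after $T_f+1$.

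These robots satisfy Assumption 1 for small $\delta_0$. The force is either $0$ or $\rho_0\sin(t-T)\mathbf e_1$. Here $\rho_0>0$ is chosen so that $|\tau_e|\le\rho/2$ and $\|\tau_e\|_s\le L/2$.

In Case 1, equation (1) gives $\delta|\dot q|\le U+\rho+b$, so $\ddot q=O(1)$. Hence $q$ is bounded on $[0,T]$, and it is bounded afterwards because $E\le1$. Bounded position and acceleration imply $\dot q=O(1)$. In Case 2, $\ddot q=O(1)$ directly, so $q$ and $\dot q$ are bounded on $[0,T_f+1]$.

In both cases $\|\phi\|_r=O(1)$. If $R$ is finite, differentiating (1) shows that $\phi^{(r)}$ has Lipschitz constant $O(1+R)$.

ii. *The first robot must move.* For small $E_0$, Assumption 3 gives $|W(q)z|\ge\lambda_0|z|/2$ on $I$. For the sinusoidal force, Lemma 3 with $p=W(q)\tau_e$ then gives $\max_I|\xi|\ge c$. For the zero force, $\xi=0$.

The two references start at the same point $\Lambda(T,0)$ and differ by at least $c$ somewhere in $I$. At least one of them therefore satisfies $\max_I|q_r-q_r(T)|\ge c$. Fix the corresponding force. For small $E_0$, it follows that $\max_I|q-q(T)|\ge c$.

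Put $\bar\phi=\phi$ in Case 1 and $\bar\phi=\phi-\phi(T)$ in Case 2. Since $q$ is bounded on $I$, we obtain

$$\max_I|\bar\phi|\ge c. \tag{25}$$

iii. *The second robot.* Apply Lemma 2 to $\phi$ with $h=\ell$, taking $\eta=0$ if $\ell=1/R$. Put

$$\tilde\phi=\phi-\ddot\eta,\qquad q^\circ=q+\frac{\delta}{m_1}\eta.$$

The second robot has $M=m_1I$ and no friction. Its gravity term and force are

$$\begin{aligned}
&\text{Case 1:}&& G^\circ=G, && \tau_e^\circ=\tau_e-\delta\tilde\phi+G(q^\circ)-G(q),\\
&\text{Case 2:}&& G^\circ=\delta\tilde\phi(T), && \tau_e^\circ=\tau_e-\delta\big(\tilde\phi-\tilde\phi(T)\big).
\end{aligned}$$

Substitution shows that $m_1\ddot q^\circ+G^\circ(q^\circ)=u+\tau_e^\circ$ on $[0,T_f)$. The torque $u$ and the initial state are those of the first robot.

We check that these data are admissible. By (5), $\|\delta\tilde\phi\|_s=O(\delta_0)$. In Case 1, $G(q^\circ)-G(q)$ and its first two time derivatives are $O(\delta\ell)$, and $s\le2$. In Case 2, $\tau_e^\circ(T)=0$ and $G^\circ$ is a constant of size $O(\delta_0)$. Thus Assumptions 1 and 2 hold for small $\delta_0$.

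We next check that $|q^\circ-q|\le\epsilon$ at every sampling time.

- If $\ell=1/R$, then $\eta=0$.
- If $\ell=\Delta$, then $\eta$ vanishes at the sampling times.
- If $\ell=\epsilon^{1/(s+2)}$, then $|q^\circ-q|=O(\delta\ell^{r+2})=O(\delta_0\ell^{s+2})$, which is at most $\epsilon$ for small $\delta_0$.

The exact readings of the first robot are therefore admissible readings of the second. Given these readings, the controller produces the same torque. Hence $q^\circ$ is a closed-loop solution on $[0,T_f)$.

iv. *The two references differ.* On $I$, (5) gives $q^\circ-q=O(\delta\ell)$ and

$$\tau_e-\tau_e^\circ=\delta\bar\phi+O(\delta\ell). \tag{26}$$

Let $\xi^\circ$ and $q_r^\circ$ be given by (3) for the second robot. Then $\zeta=(\xi-\xi^\circ)/\delta$ satisfies

$$M_d\ddot\zeta+B_d\dot\zeta+K_d\zeta=W(q)\bar\phi+O(\ell).$$

By (25) and Lemma 3, $\max_I|\zeta|\ge c$ for small $\ell$. Assumption 3 gives $\max_I|q_r-q_r^\circ|\ge c\delta$. Therefore

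$$2E\ge c\delta-O(\delta\ell),$$

which proves (24). Finally, any force estimate is the same for the two robots. By (25) and (26), its error is at least $c\delta$ for one of them. ∎

The two bounds combine into the main result.

***Theorem 4***. Fix $T>0$ and consider Case $r\in\{1,2\}$ under Assumptions 1 to 3, with $0<s\le r+1$. For each $U\ge2a$, there are constants $c_-,c_+,\ell_0>0$ such that, whenever $\ell\le\ell_0$,

$$c_-\,\ell^{(s-r)_+}\ \le\ E_r^*\ \le\ c_+\,\ell^{(s-r)_+}. \tag{27}$$

In particular, $E_r^*\to0$ as $\ell\to0$ if and only if $s>r$.

***Proof***. Theorem 3 gives the lower bound, and Theorem 2 gives the upper bound for $s>r$. For $s\le r$, use $\hat\tau=0$ and the smallest positive multiple $h$ of $\Delta$ with $h\ge\max\{\epsilon^{1/3},4a/R\}$. This $h$ tends to zero with $\ell$, so Theorem 1 applies. The error is bounded because $\Lambda$ is bounded. ∎

**Remark 1.** For $s\le r$, the proof of Theorem 3 works with $\eta=0$, and the two robots then have identical motions. Exact velocity and acceleration readings would therefore not remove the positive lower bound. Its size depends on the torque limit $U$.

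**Remark 2.** Sliding mode designs usually aim for a smooth torque. Without a force sensor, smoothness has a price. In Case 1 with $s=2$, a small error $E$ requires a slew rate of order at least $1/E$, even with perfect readings.

## 4 Examples and results

The examples are analytical, and no simulation is reported. Table 1 collects the rates of Theorem 4.

**Table 1.** Order of the optimal rendering error as $\ell\to0$.

| Unknown terms | $0<s\le1$ | $1<s\le2$ | $2<s\le3$ |
|---|---|---|---|
| Inertia and velocity-dependent joint friction (Case 1) | $1$ | $\ell^{s-1}$ | exact order not determined |
| Inertia, gravity and general friction (Case 2) | $1$ | $1$ | $\ell^{s-2}$ |

The first threshold is already visible for one joint with viscous friction,

$$m\ddot q+d\dot q=u+\tau_e.$$

A frictionless joint under the force $\tau_e-d\dot q$ has exactly the same motion, so the damping could belong to the robot or to the human. The first derivative of the added force is $-d\ddot q$. For small $d$ and bounded torque it is small, so a bound on the force rate cannot exclude the second explanation. The second derivative contains $-d\dot u/m$. When the torque changes at rate $R$, a bound $L$ on this derivative restricts $d$ to order $mL/R$. This is the slew rate term in (27).

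For a known mass and known friction, estimating the force amounts to differentiating the position twice. The classical optimal noise error for this task is of order $\epsilon^{s/(s+2)}$ for integer $s$ [15]. Theorems 2 and 3 replace the exponent by $(s-r)/(s+2)$. Unknown friction thus costs one further order of differentiation, and unknown position-dependent forces cost two. For $s=2$, the noise error changes from $\epsilon^{1/2}$ with a known model to $\epsilon^{1/4}$ in Case 1, and to a constant in Case 2.

The two-link benchmark of [3] lies exactly at the second threshold. Its human force is built from cosine ramps, whose second derivative is bounded but jumps, so it has $s=2$ and no more. If the robot has known gravity and the joint friction of Case 1, the force sensor can be removed with an error of order $\epsilon^{1/4}+\Delta+1/R$, away from singularities. The disturbance actually simulated in [3] depends on the joint angles, which places it in Case 2. Over that class of robots and forces, no sensorless controller with a fixed torque limit can guarantee a vanishing error.

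## 5 Conclusions

This paper has determined the optimal order of accuracy of admittance control without a force sensor for two classes of uncertain rigid robots. With known gravity and a symmetric Coulomb jump, unknown inertia and joint friction can be separated from the human force exactly when its smoothness exceeds one. Unknown gravity and position-dependent friction can be separated, on a finite horizon and from zero force at engagement, exactly when its smoothness exceeds two. Sensor noise, sampling and slew rate act through the single time scale (4).

The settling time is prescribed, but the initial states form a bounded set, as a torque limit requires. The constants are conservative, and the rates are proved only for $s\le r+1$. The positive result in Case 2 needs a force smoother than an elastic contact generally provides. Further work should address friction with memory, elastic joints, an infinite horizon in Case 2, and experimental evaluation of the probing scheme.
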